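\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newdefinition{rmk}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\begin{frontmatter}

\title{A short proof of two inclusion--exclusion theorems\\ for eigenvalues of tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li, Li, Liu and Li (arXiv:1706.00944) showed that the Ger\v{s}gorin set and the Brauer-type set of a complex tensor still contain its spectrum after certain regions are removed from their constituent sets. Both theorems are derived here from one two-sided estimate. The argument uses no second largest component of an eigenvector and no case distinction for zero components. For tensors of order and dimension at least two, it also gives an inclusion set contained in both of theirs, and a sufficient condition for a nonzero determinant.
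\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $m\geq 2$ and $N=\{1,\ldots,n\}$. We write $\C^{[m,n]}$ for the set of complex tensors of order $m$ and dimension $n$, that is, of arrays $\A=(a_{i_1\cdots i_m})$ of complex numbers with $i_1,\ldots,i_m\in N$. Following Qi \cite{Qi} (see also Lim \cite{Lim}), a number $\lambda\in\C$ is an eigenvalue of $\A$, with eigenvector $x\in\C^n\setminus\{0\}$, if
\begin{equation}\label{eig}
\sum_{i_2,\ldots,i_m\in N}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}=\lambda x_i^{m-1}\qquad(i\in N).
\end{equation}
The set of eigenvalues is denoted by $\sigma(\A)$. For $i\in N$ and $j\neq i$, put
\[
r_i=\sum_{(i_2,\ldots,i_m)\neq(i,\ldots,i)}|a_{ii_2\cdots i_m}|,
\qquad r_i^j=r_i-|a_{ij\cdots j}|.
\]

The location of $\sigma(\A)$ has been studied by analogy with matrices. Qi \cite{Qi} carried Ger\v{s}gorin's disks over to symmetric tensors, and Li, Li and Kong \cite{LLK} found a counterpart of Brauer's ovals for general tensors. For matrices, Melman \cite{Me} showed that parts of the disks can be discarded, and Li, Li and Li \cite{LLL} did the same for the ovals. Li, Li, Liu and Li \cite{LLLL} then obtained the two results for tensors that are stated below as Theorems \ref{thG} and \ref{thB}. Versions depending on a partition of $N$ were given later for tensors \cite{ZZW} and for matrices \cite{CMP}.

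The proofs in \cite{LLLL} treat inclusion and exclusion separately and use six estimates of the equations (\ref{eig}). For the Brauer-type set, the two largest components of $x$ are selected. Then, twice, two estimates are multiplied and a component of $x$ is cancelled, with a separate argument when that component is zero. The matrix proofs in \cite{LLL,CMP} also multiply, cancel and distinguish cases.

In this paper we use a single estimate and keep both of its sides. It yields two chains of inequalities in one unknown $u\in[0,1]$. Theorem \ref{thG} follows because $u\leq1$, and Theorem \ref{thB} follows because the middle terms of the chains are both multiples of $u$. No earlier localization theorem is used.

The use of a component of largest modulus goes back to Ger\v{s}gorin, and the lower bound behind the excluded disks is Melman's. The closest earlier argument known to us is the elimination of $x_j^{m-1}$ between two of the equations (\ref{eig}), due to Li, Chen and Li \cite{LCL}; Zhao and Sang \cite{ZS} observed that it applies to every $j$ other than the index of the largest component. Our proof also eliminates one unknown for every such $j$, but it takes moduli first. The two approaches are compared in Remark \ref{rmZS}.

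\section{The Ger\v{s}gorin set with exclusions}

For $i\in N$ and $j\neq i$, consider the disks
\begin{align*}
\Gamma_i(\A)&=\{z\in\C:|z-a_{i\cdots i}|\leq r_i\},\\
\Delta_{ij}(\A)&=\{z\in\C:|z-a_{j\cdots j}|<2|a_{ji\cdots i}|-r_j\}.
\end{align*}
The Ger\v{s}gorin set is $\Gamma(\A)=\bigcup_{i\in N}\Gamma_i(\A)$.

\begin{thm}[{\cite[Theorem 2]{LLLL}}]\label{thG}
Let $\A\in\C^{[m,n]}$ and $\Omega_i(\A)=\Gamma_i(\A)\setminus\bigcup_{j\neq i}\Delta_{ij}(\A)$. Then
\[
\sigma(\A)\subseteq\Omega(\A):=\bigcup_{i\in N}\Omega_i(\A)\subseteq\Gamma(\A).
\]
\end{thm}

The following lemma is the only place where an eigenvector is needed.

\begin{lem}\label{lem}
Let $\A\in\C^{[m,n]}$, $\lambda\in\sigma(\A)$ and $d_i=|\lambda-a_{i\cdots i}|$. There is $t\in N$ such that, for each $j\neq t$, some $u\in[0,1]$ satisfies
\begin{gather}
d_t-r_t^j\ \leq\ |a_{tj\cdots j}|\,u\ \leq\ d_t+r_t^j,\label{c1}\\
2|a_{jt\cdots t}|-r_j\ \leq\ d_j\,u\ \leq\ r_j.\label{c2}
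\end{gather}
\end{lem}

\begin{proof}
Scale an eigenvector $x$ so that $\max_k|x_k|=|x_t|=1$. For $k\neq i$, the $i$th equation of (\ref{eig}) reads
\[
(\lambda-a_{i\cdots i})x_i^{m-1}-a_{ik\cdots k}x_k^{m-1}
=\sum_{(i_2,\ldots,i_m)\neq(i,\ldots,i),\,(k,\ldots,k)}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.
\]
The right side has modulus at most $r_i^k$, so the reverse triangle inequality gives
\[
\Bigl|\,d_i|x_i|^{m-1}-|a_{ik\cdots k}|\,|x_k|^{m-1}\Bigr|\leq r_i^k.
\]
Put $u=|x_j|^{m-1}$. For $(i,k)=(t,j)$ this is (\ref{c1}). For $(i,k)=(j,t)$ it is (\ref{c2}), since $r_j^t=r_j-|a_{jt\cdots t}|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thG}]
The second inclusion holds by definition, and for $n=1$ the only eigenvalue is $a_{1\cdots1}$. Let $n\geq2$, $\lambda\in\sigma(\A)$, and take $t$ from Lemma \ref{lem}. Since $u\leq1$, the left halves of (\ref{c1}) and (\ref{c2}) give, for every $j\neq t$,
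\[
d_t\leq r_t^j+|a_{tj\cdots j}|=r_t,\qquad 2|a_{jt\cdots t}|-r_j\leq d_j.
\]
These say that $\lambda\in\Gamma_t(\A)$ and $\lambda\notin\Delta_{tj}(\A)$. Hence $\lambda\in\Omega_t(\A)$.
\end{proof}

\section{The Brauer-type set with exclusions}

For distinct $i,j\in N$, let
\begin{align*}
\K_{ij}(\A)&=\{z\in\C:(|z-a_{i\cdots i}|-r_i^j)\,|z-a_{j\cdots j}|\leq|a_{ij\cdots j}|\,r_j\},\\
\Lambda_{ij}(\A)&=\{z\in\C:(|z-a_{i\cdots i}|+r_i^j)\,|z-a_{j\cdots j}|<|a_{ij\cdots j}|\,(2|a_{ji\cdots i}|-r_j)\}.
\end{align*}
The Brauer-type set of \cite{LLK} is $\K(\A)=\bigcup_{i\in N}\bigcup_{j\neq i}\K_{ij}(\A)$.

\begin{thm}[{\cite[Theorem 4]{LLLL}}]\label{thB}
Let $\A\in\C^{[m,n]}$ with $n\geq2$, and let $\Theta_{ij}(\A)=\K_{ij}(\A)\setminus\bigcup_{p\neq i}\Lambda_{ip}(\A)$. Then
\[
\sigma(\A)\subseteq\Theta(\A):=\bigcup_{i\in N}\bigcup_{j\neq i}\Theta_{ij}(\A)\subseteq\K(\A).
\]
\end{thm}

\begin{proof}
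The second inclusion holds by definition. Let $\lambda\in\sigma(\A)$, take $t$ from Lemma \ref{lem}, and let $j\neq t$. Multiply (\ref{c1}) by $d_j$ and (\ref{c2}) by $|a_{tj\cdots j}|$. The two middle terms are now equal, so the left end of each chain is at most the right end of the other:
\begin{gather*}
(d_t-r_t^j)\,d_j\leq|a_{tj\cdots j}|\,r_j,\\
|a_{tj\cdots j}|\,(2|a_{jt\cdots t}|-r_j)\leq(d_t+r_t^j)\,d_j.
\end{gather*}
These say that $\lambda\in\K_{tj}(\A)$ and $\lambda\notin\Lambda_{tj}(\A)$. As $j\neq t$ was arbitrary, $\lambda\in\Theta_{tj}(\A)$ for every $j\neq t$.
\end{proof}

Both theorems are now proved. Since the two proofs use the same index $t$ and apply to all $j\neq t$, they have also established the following sharper statement.

\begin{cor}\label{corPsi}
Let $\A\in\C^{[m,n]}$ with $n\geq2$. Then
\[
\sigma(\A)\subseteq\Psi(\A):=\bigcup_{i\in N}\Bigl(\Omega_i(\A)\cap\bigcap_{j\neq i}\Theta_{ij}(\A)\Bigr)\subseteq\Omega(\A)\cap\Theta(\A).
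\]
\end{cor}

The last inclusion can be strict. Let $n=3$, and let $a_{12\cdots2}=1$ be the only nonzero entry of $\A$. All the sets $\Delta_{1j}(\A)$ and $\Lambda_{1j}(\A)$ are empty, so both $\Omega_1(\A)$ and $\Theta_{13}(\A)$ are the closed unit disk. On the other hand, $\K_{12}(\A)=\Gamma_2(\A)=\Gamma_3(\A)=\{0\}$, and $0$ is an eigenvalue with eigenvector $(1,0,0)^T$. Thus $\Psi(\A)=\{0\}$.

\begin{rmk}\label{rmZS}
Eliminating $x_j^{m-1}$ before taking moduli, as in \cite{LCL,ZS}, leads to
\[
\bigl|(\lambda-a_{t\cdots t})(\lambda-a_{j\cdots j})-a_{tj\cdots j}a_{jt\cdots t}\bigr|
\leq d_j\,r_t^j+|a_{tj\cdots j}|\,r_j^t.
\]
A further application of the reverse triangle inequality and a rearrangement give $\lambda\in\K_{tj}(\A)\setminus\Lambda_{tj}(\A)$. So Theorem \ref{thB} can also be deduced from those papers, although they do not state it. However, this inequality does not imply $\lambda\notin\Delta_{tj}(\A)$: in the example above it holds for $\lambda=0$ and $(t,j)=(2,1)$, while $0\in\Delta_{21}(\A)$. Along that route, Theorem \ref{thG} needs estimates of its own. Taking moduli first replaces the complex elimination by a comparison of two real chains, and the same chains prove both theorems.
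\end{rmk}

\begin{rmk}
The regions $\Delta_{ij}(\A)$ and $\Lambda_{ij}(\A)$ are removed only from the sets with first index $i$. Contrary to comments following the theorems in \cite{LLLL}, they may contain eigenvalues. For instance, let $n=3$, and let $a_{12\cdots2}=a_{21\cdots1}=1$ be the only nonzero entries. Then $\Delta_{12}(\A)$ and $\Lambda_{12}(\A)$ both equal the open unit disk, and $0$ is an eigenvalue with eigenvector $(0,0,1)^T$. The theorems themselves are not affected.
\end{rmk}

Finally, recall that $\det(\A)$ is the resultant of the $n$ forms on the left of (\ref{eig}), and that it vanishes exactly when $0\in\sigma(\A)$ \cite{Hu}. The next criterion contains both determinant criteria of \cite{LLLL} for $n\geq2$.

\begin{cor}
Let $\A\in\C^{[m,n]}$ with $n\geq2$. Suppose that for each $i\in N$ there is $j\neq i$ for which at least one of the following holds:
\begin{enumerate}
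\item[(a)] $|a_{i\cdots i}|>r_i$;
\item[(b)] $|a_{j\cdots j}|<2|a_{ji\cdots i}|-r_j$;
\item[(c)] $(|a_{i\cdots i}|-r_i^j)\,|a_{j\cdots j}|>|a_{ij\cdots j}|\,r_j$;
\item[(d)] $(|a_{i\cdots i}|+r_i^j)\,|a_{j\cdots j}|<|a_{ij\cdots j}|\,(2|a_{ji\cdots i}|-r_j)$.
\end{enumerate}
Then $\det(\A)\neq0$.
\end{cor}

\begin{proof}
Each of (a) and (b) gives $0\notin\Omega_i(\A)$, and each of (c) and (d) gives $0\notin\Theta_{ij}(\A)$. Hence $0\notin\Psi(\A)$, and Corollary \ref{corPsi} shows that $0\notin\sigma(\A)$.
\end{proof}

\section{Conclusions}

The inclusions $\sigma(\A)\subseteq\Omega(\A)$ and $\sigma(\A)\subseteq\Theta(\A)$ of \cite{LLLL} both follow from one reverse triangle inequality, applied to the row of a largest eigenvector component and to any other row. Comparing the resulting chains with the bound $u\leq1$ gives the sets $\Gamma_i(\A)$ and $\Delta_{ij}(\A)$, and comparing them with each other gives $\K_{ij}(\A)$ and $\Lambda_{ij}(\A)$. For $n\geq2$, the same argument places the spectrum in $\Psi(\A)\subseteq\Omega(\A)\cap\Theta(\A)$.

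\begin{thebibliography}{99}

\bibitem{CMP} Lj. Cvetkovi\'c, C. Michailidou, I. Prodanovi\'c, Improved inclusion-exclusion eigenvalue localization sets for matrices and matrix polynomials, arXiv:2609.06538 (2026).

\bibitem{Hu} S. Hu, Z.-H. Huang, C. Ling, L. Qi, On determinants and eigenvalue theory of tensors, J. Symbolic Comput. 50 (2013) 508--531.

\bibitem{LCL} C. Li, Z. Chen, Y. Li, A new eigenvalue inclusion set for tensors and its applications, Linear Algebra Appl. 481 (2015) 36--53.

\bibitem{LLLL} C. Li, S. Li, Q. Liu, Y. Li, Exclusion sets in eigenvalue inclusion sets for tensors, arXiv:1706.00944 (2017).

\bibitem{LLK} C. Li, Y. Li, X. Kong, New eigenvalue inclusion sets for tensors, Numer. Linear Algebra Appl. 21 (2014) 39--50.

\bibitem{LLL} S. Li, C. Li, Y. Li, Exclusion sets for eigenvalues of matrices, arXiv:1705.01758 (2017).

\bibitem{Lim} L.-H. Lim, Singular values and eigenvalues of tensors: a variational approach, in: Proc. IEEE CAMSAP, 2005, pp. 129--132.

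\bibitem{Me} A. Melman, Gershgorin disk fragments, Math. Mag. 83 (2010) 123--129.

\bibitem{Qi} L. Qi, Eigenvalues of a real supersymmetric tensor, J. Symbolic Comput. 40 (2005) 1302--1324.

\bibitem{ZZW} Y. Zhang, Y. Zhang, G. Wang, Exclusion sets in the $S$-type eigenvalue localization sets for tensors, Open Math. 17 (2019) 1136--1146.

\bibitem{ZS} J. Zhao, C. Sang, An eigenvalue localization set for tensors and its applications, J. Inequal. Appl. 2017 (2017), Article 59.

\end{thebibliography}

\end{document}
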